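\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}\newcommand{\gI}{\mathcal{I}}\newcommand{\gE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}\newcommand{\one}{\bm{1}}
\def\mA{\bm A}\def\mB{\bm B}\def\mD{\bm D}\def\mG{\bm G}\def\mH{\bm H}\def\mI{\bm I}
\def\mJ{\bm J}\def\mK{\bm K}\def\mM{\bm M}\def\mN{\bm N}\def\mO{\bm O}\def\mP{\bm P}
\def\mQ{\bm Q}\def\mR{\bm R}\def\mS{\bm S}\def\mT{\bm T}\def\mU{\bm U}\def\mW{\bm W}
\def\mX{\bm X}\def\mY{\bm Y}\def\mZ{\bm Z}
\def\mDe{\bm\Delta}\def\mL{\bm\Lambda}\def\mXi{\bm\Xi}\def\mSi{\bm\Sigma}
\def\va{\bm a}\def\vb{\bm b}\def\ve{\bm e}\def\vg{\bm g}\def\vh{\bm h}\def\vp{\bm p}
\def\vr{\bm r}\def\vu{\bm u}\def\vw{\bm w}\def\vx{\bm x}\def\vy{\bm y}\def\vz{\bm z}
\def\vde{\bm\delta}\def\vom{\bm\omega}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
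\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}\newtheorem{lem}{Lemma}\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}\newtheorem{rem}{Remark}

\title{Implicit and Explicit Neural Networks of Finite Width:\\ A High-dimensional Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known equivalences between implicit and shallow explicit neural networks compare kernels of infinite width. In this paper, we study the conjugate kernel (CK) and the neural tangent kernel (NTK) of the weight-tied implicit network itself, at width $m$ and on $n$ samples. For spherical data of dimension proportional to $n$, we prove that both kernels have their infinite-width limiting spectra if $n/m\to0$, and that neither does if $n/m$ has a finite positive limit. In the latter regime we identify both spectra through Gaussian models, and we construct an explicit network, with one quadratic layer and one linear layer, that has the same limiting CK spectrum.
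\end{abstract}

\section{Introduction}
An implicit neural network (NN), such as a deep equilibrium model (DEQ)~\cite{BKK}, computes its features as the fixed point of a single layer. One weight matrix therefore acts infinitely many times. It is natural to ask whether this produces anything that a shallow explicit NN does not, and the conjugate kernel (CK) and the neural tangent kernel (NTK) make the question precise.

At infinite width, much is known. Ling, Liao and Qiu~\cite{LLQ} show that, for $n$ uniform points on a sphere of dimension $d\asymp n$, the CK or the NTK of a ReLU DEQ is close in operator norm to that of a single-layer quadratic NN. The extension to Gaussian mixtures and general activations is given in~\cite{L24}. On the sphere, a non-polynomial activation can even match either kernel exactly~\cite{DFS,SAD}. All these results send the width $m$ to infinity first, and the tying of the weights then leaves no trace. Convergence to the infinite-width kernels is known for fixed $n$~\cite{FK,Gao}, and for the CK when $m\gtrsim n^2\log n$~\cite{L23}; see also~\cite{Tr}. For $m\asymp n$, the spectra of explicit NNs are found in~\cite{LLC,FW} by arguments that need the weights of a layer to be independent of its input. For recurrent networks, Shen and Hu~\cite{SH} proposed that the covariance of the neurons is that of a linear network with the same weights, driven by independent noise. This \emph{linear equivalence} has since been derived with methods of statistical physics by Clark~\cite{Cl}, who also treats nonzero means, and by Wakhloo (see the account in~\cite{ZV}); related calculations appear in~\cite{WM,FB}. We know of no earlier theorem on the kernel spectra of a nonlinear DEQ with $m\asymp n$.

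In this paper, we remove the assumption of infinite width. First, we show that the infinite-width kernels remain valid as soon as $m/n\to\infty$, for any unit-norm inputs whose data matrix has bounded norm. Second, we determine the limiting CK and NTK spectra when $m$, $n$ and $d$ are proportional. The main step is a proof of linear equivalence for the equilibrium, jointly for its forward and backward passes. It follows that the equivalence of~\cite{LLQ} holds for the limiting spectra of the actual network when $n/m\to0$ and fails at every finite positive ratio. For the CK, a linear layer and neuron-dependent quadratic activations restore it.

\section{Preliminaries}
\subsection{Implicit and Explicit NNs}
\paragraph{Implicit NNs.} Let $\mX=[\vx_1,\dots,\vx_n]\in\R^{d\times n}$ have columns of unit norm. Let $\mA\in\R^{m\times m}$, $\mB\in\R^{m\times d}$, $\va\in\R^m$ and $\vb\in\R^d$ be the weights, and put $\mW=\sigma_a\mA/\sqrt m$. The DEQ maps $\vx_i$ to $\sigma_a\va^\top\vz_i/\sqrt m+\sigma_b\vb^\top\vx_i$. Its forward and backward passes solve
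\begin{equation}\label{eq:deq}
\vh_i=\mW\vz_i+\sigma_b\mB\vx_i,\quad \vz_i=\phi(\vh_i),\qquad
\vp_i=\sigma_a\va+\mW^\top\vde_i,\quad \vde_i=\phi'(\vh_i)\odot\vp_i .
\end{equation}
Let $\mZ$ and $\mDe$ have columns $\vz_i$ and $\vde_i$. The Implicit-CK $\widehat{\mG}$ is the Gram matrix of the gradients of the output in $(\va,\vb)$, and the Implicit-NTK $\widehat{\mK}$ is that of the gradients in all the weights. Implicit differentiation gives
\begin{equation}\label{eq:kernels}
\widehat{\mG}=\frac{\sigma_a^2}{m}\mZ^\top\mZ+\sigma_b^2\mX^\top\mX,\qquad
\widehat{\mK}=\widehat{\mG}\odot(\one\one^\top+\widehat{\mQ}),\qquad \widehat{\mQ}=\frac1m\mDe^\top\mDe .
\end{equation}

\paragraph{Explicit NNs.} We compare $\mZ$ with the features $\mY=\mR\,\sigma(\mB\mX)$, where the $k$-th row of $\mB\mX$ goes through an activation $\sigma_k$ and $\mR\in\R^{m\times m}$ is a fixed linear layer. With the same readout, the Explicit-CK is
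\begin{equation}\label{eq:explicit}
\widehat{\mSi}=\frac{\sigma_a^2}{m}\mY^\top\mY+\sigma_b^2\mX^\top\mX .
\end{equation}
We call this NN \emph{plain} if $\mR=\mI$ and all $\sigma_k$ equal one function $\sigma\in L^2(\gN(0,1))$.

\subsection{CKs and NTKs at Infinite Width}
Throughout, $(\xi,\xi_s)$ is a pair of standard Gaussian variables with correlation $s$.
\begin{assum}\label{as:net}
(i) The entries of $\mA,\mB,\va,\vb$ are independent standard Gaussians, $\sigma_a,\sigma_b>0$, and $\sigma_a^2+\sigma_b^2=1$. (ii) The activation $\phi$ is non-constant, $L$-Lipschitz and $C^1$ outside a finite set, on which we put $\phi'=0$. Moreover, $\E\phi(\xi)^2=1$. (iii) Either $\sigma_aL<1/2$, or $\phi$ is non-decreasing and $\sigma_aL<1/\sqrt2$.
\end{assum}
\begin{assum}\label{as:data}
The $\vx_i$ are i.i.d.\ uniform on $\mathbb S^{d-1}$ and independent of the weights, and $d/n\to c\in(0,\infty)$ as $n\to\infty$.
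\end{assum}
\begin{rem}
Assumption~\ref{as:data} is the data model of~\cite{LLQ}. Condition (iii) makes the solution of~\eqref{eq:deq} exist and be unique with probability tending to one (Lemma~\ref{lem:stab}). For the normalized ReLU $\phi(x)=\sqrt2\max(x,0)$ it reads $\sigma_a^2<1/4$. This contains the range $\sigma_a^2<1/8$ of~\cite{L23,L24} and the value $0.2$ simulated in~\cite{LLQ}. It does not cover the whole range $\sigma_a^2<1$ in which the infinite-width kernels of~\cite{LLQ} are defined, and we do not treat non-Gaussian weights.
\end{rem}

For $t\in[-1,1]$, let $G(t)\in[-1,1]$ be the unique solution of the first equation below, and set
\begin{equation}\label{eq:GK}
G(t)=\sigma_a^2\E[\phi(\xi)\phi(\xi_{G(t)})]+\sigma_b^2t,\qquad
\dot G(t)=\sigma_a^2\E[\phi'(\xi)\phi'(\xi_{G(t)})],
\end{equation}
$Q=\dot G/(1-\dot G)$ and $K=G(1+Q)$. These functions are continuous. Applied entrywise, they give the infinite-width kernels $\mG^*=G(\mX^\top\mX)$ and $\mK^*=K(\mX^\top\mX)$ of~\cite{FK,LLQ}. We write
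\[
q=G(0)\in[0,\sigma_a^2],\qquad \rho=\dot G(0)\in[0,1/2).
\]

We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and ESD for the empirical spectral distribution. If $q>0$, as for ReLU, the kernels are of order $n$ in the direction $\one$. We measure the error relative to this size by
\[
\|\mM\|_*=\|\mN^{-1/2}\mM\mN^{-1/2}\|,\qquad \mN=\mI_n+\one\one^\top .
\]
For symmetric $\mM$, the bound $\|\mM\|_*\le\eps$ means $-\eps\mN\preceq\mM\preceq\eps\mN$. It implies an operator norm bound $\eps$ on $\one^\perp$, and $\|\mM\|_1\le2n\eps$.

\section{Main Results}
We first approximate each kernel in the two regimes $m\gg n$ and $m\asymp n$, and then compare with explicit NNs. The proofs are in the appendix.

\subsection{Asymptotic Approximations}
\paragraph{CKs.} The first result needs no model for the data and no relation between $n$ and $d$.
\begin{thm}[Implicit-CKs of wide networks]\label{thm:ckwide}
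Let Assumption~\ref{as:net} hold. There are a constant $C$ and a sequence $\eps_m\to0$, depending only on $\phi$ and $\sigma_a$, such that for any deterministic $\mX$ with unit columns,
\[
\|\widehat{\mG}-\mG^*\|_*\le C\|\mX\|^2\big(\sqrt{n/m}+\eps_m\big)
\]
with probability tending to one as $n\to\infty$ with $m\ge n$.
\end{thm}

When $m\asymp n$, the matrix $\mW$ no longer averages out. Each neuron also has its own mean pre-activation $\theta$, and hence its own gain. For $v_1\sim\gN(0,1-q)$, define
\[
D(\theta)=\E\phi'(\theta+v_1),\qquad V(\theta)=\Var\phi(\theta+v_1),\qquad \nu(\theta)^2=V(\theta)-(1-q)D(\theta)^2 .
\]
Draw $\theta_1,\dots,\theta_m$ i.i.d.\ from $\gN(0,q)$ and let $\mD=\diag(D(\theta_k))$. Given these, let $\mXi_1\in\R^{m\times n}$ have independent entries, with law $\gN(0,\nu(\theta_k)^2)$ in row $k$. All of this is independent of $(\mW,\mB,\mX)$.
\begin{thm}[Implicit-CKs at proportional width]\label{thm:ck}
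Let Assumptions~\ref{as:net} and~\ref{as:data} hold, and let $n/m\to\gamma\in(0,\infty)$. The ESDs of $\widehat{\mG}$ and of
\[
\overline{\mG}=\frac{\sigma_a^2}{m}\overline{\mZ}^\top\overline{\mZ}+\sigma_b^2\mX^\top\mX,\qquad
\overline{\mZ}=(\mI-\mD\mW)^{-1}(\sigma_b\mD\mB\mX+\mXi_1),
\]
converge weakly in probability to the same deterministic law $\mu_G$.
\end{thm}

\paragraph{NTKs.} The backward pass reuses $\mW$, and for ReLU it is a discontinuous function of the input. The same two regimes nevertheless occur.
\begin{thm}[Implicit-NTKs of wide networks]\label{thm:ntkwide}
Let Assumption~\ref{as:net} hold, let $n\to\infty$, and let $\mX$ be deterministic with unit columns and $\|\mX\|=O(1)$.
(i) If $n/m\to0$, then $\frac1n\|\widehat{\mK}-\mK^*\|_1\to0$ in probability.
(ii) If $\phi'$ is Lipschitz and $n(\log m)/m\to0$, then $\|\widehat{\mK}-\mK^*\|_*\to0$ in probability.
\end{thm}

Let $v_2\sim\gN(0,\sigma_a^2(Q(1)-Q(0)))$ be independent of $v_1$. Let $S(\theta,\eta)$ be the $2\times2$ covariance matrix of
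\[
\big(\phi(\theta+v_1)-D(\theta)v_1,\ \ \phi'(\theta+v_1)(\eta+v_2)-\eta D'(\theta)v_1-D(\theta)v_2\big).
\]
Gaussian integration by parts gives $S_{11}=\nu^2$. In addition to the $\theta_k$, draw independent $\eta_k\sim\gN(0,\sigma_a^2/(1-\rho))$, and let $\mP=\diag(\eta_kD'(\theta_k))$. Given these, let the pairs $((\mXi_1)_{ki},(\mXi_2)_{ki})$ be independent with law $\gN(0,S(\theta_k,\eta_k))$, again independently of $(\mW,\mB,\mX)$.
\begin{thm}[Implicit-NTKs at proportional width]\label{thm:ntk}
Under the hypotheses of Theorem~\ref{thm:ck}, the ESDs of $\widehat{\mK}$ and of
\[
\overline{\mK}=(1+Q(0))\,\overline{\mG}+\frac qm\overline{\mDe}^\top\overline{\mDe}+(1-q)(Q(1)-Q(0))\,\mI_n,
\]
where $\overline{\mDe}=(\mI-\mD\mW^\top)^{-1}\big(\mP(\mW\overline{\mZ}+\sigma_b\mB\mX)+\mXi_2\big)$, converge weakly in probability to the same deterministic law $\mu_K$.
\end{thm}
\begin{rem}
(i) Everything above except Theorem~\ref{thm:ntkwide}(ii) applies to ReLU.
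(ii) For ReLU under Assumption~\ref{as:data}, \cite[Theorem~1]{LLQ} shows that $\mG^*$ dominates a positive multiple of $\mN$. Theorem~\ref{thm:ckwide} then gives $(1-\eps)\mG^*\preceq\widehat{\mG}\preceq(1+\eps)\mG^*$ for fixed $\eps\in(0,1)$ and $m\ge Cn/\eps^2$, with probability tending to one. The entrywise analysis of~\cite{L23} needs $m\gtrsim n^2\log n$.
(iii) If $\E\phi(\xi)=0$, then $q=0$, the matrix $\mD$ is scalar, and $\mu_K$ is an affine image of $\mu_G$.
\end{rem}

\subsection{The Equivalence between Implicit and Explicit NNs}
The single-layer NNs of~\cite{LLQ,SAD} are designed to reproduce $\mG^*$ or $\mK^*$. The next result decides, for every finite limit of $n/m$, whether they reproduce the spectra of the DEQ. Below, $\theta\sim\gN(0,q)$.
\begin{cor}\label{cor:sharp}
Let Assumptions~\ref{as:net} and~\ref{as:data} hold, and let $n/m\to\gamma\in[0,\infty)$. The ESDs of $\widehat{\mG}$ and $\mG^*$ have the same limit if and only if $\gamma=0$, and likewise for $\widehat{\mK}$ and $\mK^*$. The limits for $\mG^*$ and $\mK^*$ have variances $G'(0)^2/c$ and $K'(0)^2/c$, whereas for $\gamma>0$,
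\[
\Var\mu_G=\frac{G'(0)^2}{c}+\gamma\,\frac{\sigma_a^4\,\E[V(\theta)^2]}{(1-\rho)^2},\qquad
\Var\mu_K\ge\frac{K'(0)^2}{c}+\gamma\,\frac{\sigma_a^4\,\E[V(\theta)^2]}{(1-\rho)^4}.
\]
\end{cor}
The factor $(1-\rho)^{-2}$ comes from weight tying. Factors of this form are known for the dimension of activity in recurrent networks~\cite{HS,CAL}. Because of it, giving the explicit NN the same finite width is not enough, but a linear layer repairs the mismatch.
\begin{cor}\label{cor:explicit}
Let the hypotheses of Theorem~\ref{thm:ck} hold.
\begin{enumerate}
\item[(i)] The ESD of the Explicit-CK~\eqref{eq:explicit} converges to $\mu_G$ if
\[
\mR=(\mI-\mD\mW)^{-1},\qquad \sigma_k(t)=\frac{\nu(\theta_k)}{\sqrt2}(t^2-1)+\sigma_bD(\theta_k)\,t .
\]
\item[(ii)] Suppose that $\rho>0$, which holds whenever $\phi$ is non-decreasing. If the infinite-width CK $\E_{\mB}\widehat{\mSi}$ of a plain NN has the same limiting ESD as $\mG^*$, then its CK at width $m$ has a limiting ESD different from $\mu_G$.
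\end{enumerate}
\end{cor}

\section{Conclusion}
We have described the CK and NTK spectra of implicit NNs whose width is at least proportional to the sample size. The infinite-width equivalence with single-layer NNs is valid exactly when $m/n\to\infty$. At proportional width, weight tying acts on the features through the linear map $(\mI-\mD\mW)^{-1}$. Extreme eigenvalues at proportional width, operator norm bounds for the ReLU NTK at near-linear width, and the ReLU range $1/4\le\sigma_a^2<1$ are left open.

\appendix
\section{The Equilibrium for Finitely Many Inputs}
\paragraph{Conventions.} Constants $C$ do not depend on $m,n,d$. Limits of random quantities are in probability. We put $\tau=\frac1m\tr$, and write $\mM\approx\mM'$ for matrices or vectors with $\|\mM-\mM'\|_F/\sqrt m\to0$. The vectors $\vg,\vg_t\in\R^m$ are standard Gaussian with $\E\vg\vg_t^\top=t\mI$.

The L\'evy distance between the ESDs of symmetric $n\times n$ matrices $\mM,\mM'$ is at most $\operatorname{rank}(\mM-\mM')/n$, and at most $(\|\mM-\mM'\|_1/n)^{1/2}$. We combine this with $\|\mM\|_1\le\sqrt n\|\mM\|_F$ and
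\begin{equation}\label{eq:gram}
\|\mY^\top\mY-\mY'^\top\mY'\|_1\le(\|\mY\|_F+\|\mY'\|_F)\,\|\mY-\mY'\|_F .
\end{equation}
Schur's inequality says that $\|\mT\odot\mM\|\le\max_i\mT_{ii}\,\|\mM\|$ for $\mT\succeq0$. By duality it also holds for $\|\cdot\|_1$.

Let $\gI=[-L,L]$ if $\sigma_aL<1/2$, and $\gI=[0,L]$ otherwise. In the second case, the next lemma uses the monotonicity idea of~\cite{WK}.
\begin{lem}\label{lem:stab}
There is an event $\gE$, determined by $(\mW,\va)$ and of probability tending to one, on which $\|\mW\|\le C$, $\|\va\|\le2\sqrt m$, and the matrices $\mI-\mW\mL$ and $\mI-\mW^\top\mL$ have inverses of norm at most $C$ for all diagonal $\mL$ with entries in $\gI$.
\end{lem}
\begin{proof}
We have $\|\mW\|\to2\sigma_a$, which settles the first case. In the second, the top eigenvalue $\lambda$ of $(\mW+\mW^\top)/2$ tends to $\sqrt2\sigma_a<1/L$. If $\vy=\mL\vu$ and $\vw=\vu-\mW\vy$, then $\vy^\top\vw\ge(1/L-\lambda)\|\vy\|^2$. Hence $\|\vy\|\le C\|\vw\|$, and so $\|\vu\|\le C\|\vw\|$. The same argument applies to $\mW^\top$.
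\end{proof}
From now on we work on $\gE$, and expectations over $(\mW,\va)$ are restricted to $\gE$.

We will need to smooth the backward pass. A pair $(\chi,\psi)$ is \emph{admissible} if $\chi:\R\to\gI$ is continuous outside a finite set and $\psi$ is odd and $C^1$ with $0\le\psi'\le1$. It is \emph{regular} if, moreover, $\chi$ is $C^1$ and $\chi',\psi$ are bounded. The \emph{true} pair is $(\phi',\mathrm{id})$. For an admissible pair, consider
\begin{equation}\label{eq:general}
\vh=\mW\vz+\sigma_b\vg,\quad\vz=\phi(\vh),\qquad\vp=\sigma_a\va+\mW^\top\vde,\quad\vde=\chi(\vh)\odot\psi(\vp).
\end{equation}
The difference quotients of $\phi$ and of $p\mapsto\chi(h)\psi(p)$ lie in $\gI$. By Lemma~\ref{lem:stab}, the maps $\vh\mapsto\vh-\mW\phi(\vh)$ and $\vp\mapsto\vp-\mW^\top(\chi(\vh)\odot\psi(\vp))$ are bi-Lipschitz, and hence bijective by invariance of domain. So~\eqref{eq:general} has a unique solution, and the distance of any vector from the solution is at most $C$ times its residual. In particular, $\vg\mapsto\vh$ is bi-Lipschitz, $\|\vz\|\le C(\sqrt m+\|\vg\|)$, and $\|\vp\|+\|\vde\|\le C\sqrt m$. If $(\vp^\circ,\vde^\circ)$ belongs to another pair or another input, then
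\begin{equation}\label{eq:compare}
\|\vp-\vp^\circ\|+\|\vde-\vde^\circ\|\le C\|\chi(\vh)\odot\psi(\vp^\circ)-\vde^\circ\|.
\end{equation}
These constants do not depend on the pair. It follows that $\vg\mapsto\vde$ has Lipschitz constant at most $C\operatorname{Lip}(\chi)\sup|\psi|$.

Write $\vu=(\vh,\vp)$ and $\vom=\E_{\vg}\vu$, with rows $u_k=(h_k,p_k)$ and $\omega_k=(\theta_k,\eta_k)$. Here $\vom$ is a function of $(\mW,\va)$. The next lemma extends Yang's free independence principle~\cite{Y} to the equilibrium and its mean.
\begin{lem}\label{lem:dec}
Fix an admissible pair and an $N\times N$ correlation matrix $(t_{\alpha\beta})$. Let $(\vg^1,\dots,\vg^N)$ have i.i.d.\ centered Gaussian rows with this covariance, and let $\vu^\alpha=\vu(\vg^\alpha)$. On an extended probability space there are a copy $\mW'$ of $\mW$ and an array $(\vom',\vu'^1,\dots,\vu'^N)$, independent of $\mW'$ and with i.i.d.\ centered Gaussian rows, such that
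\[
\mW\approx\mW',\qquad\vom\approx\vom',\qquad\vu^\alpha\approx\vu'^\alpha .
\]
In a Gaussian row, $(\theta,h^1,\dots,h^N)$ is independent of $(\eta,p^1,\dots,p^N)$, and
\[
\E h^\alpha h^\beta=G(t_{\alpha\beta}),\quad\E\theta^2=\E\theta h^\alpha=G(0),\qquad
\E p^\alpha p^\beta=\Pi(t_{\alpha\beta}),\quad\E\eta^2=\E\eta p^\alpha=\Pi(0).
\]
The function $\Pi$ is determined by
\begin{equation}\label{eq:Pi}
\Pi(t_{\alpha\beta})=\sigma_a^2+\sigma_a^2\,\E[\chi(h^\alpha)\chi(h^\beta)]\,\E[\psi(p^\alpha)\psi(p^\beta)].
\end{equation}
For the true pair, $\Pi=\sigma_a^2(1+Q)$.
\end{lem}
\begin{proof}
\emph{Finite iterations.} Fix $l$. For each input, and for $0\le j\le l$, compute
\[
\vh_{(j+1)}=\mW\phi(\vh_{(j)})+\sigma_b\vg,\qquad
\vp_{(j+1)}=\sigma_a\va+\mW^\top\big(\chi(\vh_{(l)})\odot\psi(\vp_{(j)})\big),
\]
starting from $\vh_{(0)}=\vg$ and $\vp_{(0)}=\sigma_a\va$. We use the master theorem~\cite[Theorem~2.10]{Y}. It concerns a fixed computation that starts from vectors with i.i.d.\ Gaussian rows, independent of $\mW$, and uses polynomially bounded entrywise maps and products with $\mW$ and $\mW^\top$. It states that row averages of polynomially bounded functions converge almost surely to expectations of limit variables. If $\vy$ has the variable $y$, then $\mW^\top\vy$ has the variable
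\[
\mathcal W^\top(y)+\sigma_a^2\sum\nolimits_{y'}y'\,\E[\partial y/\partial\mathcal W(y')],
\]
where the sum runs over the earlier products $\mW\vy'$ and derivatives are weak; the rule for $\mW\vy$ is symmetric. Here $\mathcal W$ and $\mathcal W^\top$ are centered Gaussian families with covariance $\sigma_a^2\E[yy']$, independent of each other and of the initial variables.

In our computation the sums vanish. All products with $\mW$ come first. For the products with $\mW^\top$, the variable $p_{(j)}$ is by induction a centered Gaussian independent of the forward variables. As $\psi$ is odd, $\chi(h_{(l)})\psi(p_{(j)})$ has mean zero given these variables. So all $h_{(j)}^\alpha,p_{(j)}^\alpha$ are jointly Gaussian, and the $h$'s are independent of the $p$'s.

\emph{The limit $l\to\infty$.} In $L^2$, the increments $h_{(j+1)}-h_{(j)}$ and $p_{(j+1)}-p_{(j)}$ contract by the factor $\sigma_aL<1$ at each step. Thus the covariances at step $l$ are bounded, and their limit points solve the fixed point equations of the two covariance recursions. These solutions are unique. Indeed, the recursions for the standard deviations are $\sigma_aL$-Lipschitz. Given the variances, those for the covariances are $\sigma_a^2L^2$-Lipschitz, by Gaussian integration by parts. Since $\E\phi(\xi)^2=1$, the forward variance is $1$, and we obtain~\eqref{eq:GK} and~\eqref{eq:Pi}.

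The residual bounds give $\|\vh-\vh_{(l)}\|\le C\|\vh_{(l+1)}-\vh_{(l)}\|$ and
\[
\|\vp-\vp_{(l)}\|\le C\|\vp_{(l+1)}-\vp_{(l)}\|+C\|(\chi(\vh)-\chi(\vh_{(l)}))\odot\psi(\vp_{(l)})\|.
\]
Divided by $\sqrt m$, all these terms vanish as $m\to\infty$ and then $l\to\infty$. For the last one use the Cauchy--Schwarz inequality: $\E p_{(l)}^4$ is bounded, $\chi$ is bounded with finitely many discontinuities, and $h_{(l)}$ has variance at least $\sigma_b^2$.

To include $\vom$, add $N'$ independent inputs. The average of their solutions has mean squared distance at most $Cm/N'$ from $\vom$. Its limiting covariances tend to the stated ones as $N'\to\infty$.

\emph{Decoupling.} For fixed $l$ and $N'$, the computation uses a bounded number $k$ of matrix products. Let $\mO_1$ and $\mO_2$ project onto the orthogonal complements of the vectors multiplied by $\mW^\top$ and by $\mW$, respectively. Let $\widetilde{\mW}$ be an independent copy of $\mW$. Given all the vectors in the computation, $\mO_1\mW\mO_2$ has the law of $\mO_1\widetilde{\mW}\mO_2$; this is the Gaussian conditioning of~\cite{Bo,BM}. Hence $\mW'=\widetilde{\mW}+\mO_1(\mW-\widetilde{\mW})\mO_2$ is a copy of $\mW$ that is independent of these vectors. Since $\operatorname{rank}(\mW-\mW')\le k$, we have $\mW\approx\mW'$.

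Finally, draw $m$ independent rows from the stated Gaussian law. Match them to the rows of the computed approximation of $(\vom,\vu^1,\dots,\vu^N)$ so as to minimize the squared distance, breaking ties uniformly. The computed rows are exchangeable, so the matched rows are still i.i.d. They are independent of $\mW'$. By the convergence shown above, the mean squared matching distance vanishes as $m\to\infty$ and then $l,N'\to\infty$. Let $l$ and $N'$ grow slowly enough with $m$.
\end{proof}

Let $f$ be a function of a row that is continuous almost everywhere for the Gaussian law. By Lemma~\ref{lem:dec}, its row average converges to its Gaussian mean if $f$ grows at most quadratically. If $f$ is bounded, the diagonal matrices that it defines on the original and on the Gaussian rows are $\approx$.

Let $\chi_\eps$ be a mollification of $\phi'$ at scale $\eps$, and $\psi_\eps(p)=\tanh(\eps p)/\eps$. This pair is regular. Apply~\eqref{eq:compare} with $\circ$ denoting the true pair, and then Lemma~\ref{lem:dec} and dominated convergence. This gives
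\begin{equation}\label{eq:smooth}
\lim_{\eps\to0}\limsup_{m\to\infty}\frac1m\E\big(\|\vp^\eps-\vp\|^2+\|\vde^\eps-\vde\|^2\big)=0,
\qquad\text{and hence}\qquad\Pi_\eps(t)\to\Pi(t).
\end{equation}

\section{Proof of Theorems~\ref{thm:ckwide} and~\ref{thm:ntkwide}}
Given $(\mW,\va)$, the features are fixed functions of the Gaussian vectors $\mB\vx_i$. For a square-integrable vector-valued $F$ on $\R^m$, the Hermite expansion gives
\[
\kappa_F(t):=\frac1m\E\langle F(\vg),F(\vg_t)\rangle=\sum_{k\ge0}c_kt^k,\qquad c_k\ge0,
\]
with $mc_0=\|\E F\|^2$ and $mc_1=\|\E F(\vg)\vg^\top\|_F^2$. By Schur's inequality, any power series $\kappa=\sum_kc_kt^k$ satisfies
\begin{equation}\label{eq:series}
\|\kappa(\mX^\top\mX)-c_0\one\one^\top\|\le\|\mX\|^2\sum_{k\ge1}|c_k|,\qquad
\|\kappa(\mX^\top\mX)\|_*\le\|\mX\|^2\sum_{k\ge0}|c_k| .
\end{equation}
We write $F(\mB\mX)$ for the matrix with columns $F(\mB\vx_i)$.
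\begin{lem}\label{lem:conc}
Let $F$ be $\ell$-Lipschitz with $\kappa_F(1)\le C$. With probability at least $1-4e^{-n}$,
\[
\Big\|\frac1mF(\mB\mX)^\top F(\mB\mX)-\kappa_F(\mX^\top\mX)\Big\|_*\le C\|\mX\|^2\big(\ell\sqrt{n/m}+\ell^2n/m\big).
\]
\end{lem}
\begin{proof}
Put $\mY=F(\mB\mX)-(\E F)\one^\top$ and $\ve=\mY^\top\E F/m$. Then
\begin{equation}\label{eq:split}
\frac1mF(\mB\mX)^\top F(\mB\mX)=\big(c_0\one\one^\top+\ve\one^\top+\one\ve^\top\big)+\frac1m\mY^\top\mY .
\end{equation}
For a unit vector $\vw$, the map $\mB\mapsto\mY\vw$ is $\ell\|\mX\|$-Lipschitz in the Frobenius norm. By~\eqref{eq:series}, $s^2:=\E\|\mY\vw\|^2\le Cm\|\mX\|^2$. Gaussian concentration shows that, outside an event of probability $4e^{-4n}$,
\[
\big|\|\mY\vw\|-s\big|\le C\ell\|\mX\|\sqrt n,\qquad|\vw^\top\ve|\le C\ell\|\mX\|\sqrt{n/m}.
\]
A union bound over a $1/4$-net of at most $9^n$ unit vectors gives the claimed bound for $\|\mY^\top\mY-\E\mY^\top\mY\|/m$ and for $\|\ve\|$. Finally, $\|\ve\one^\top+\one\ve^\top\|_*\le2\|\ve\|$.
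\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ckwide}]
The series $\kappa_{\vz}$ and $\kappa_{\vde}$ depend only on $(\mW,\va)$. Lemma~\ref{lem:dec} and uniform integrability give, for each $t\in[-1,1]$,
\begin{equation}\label{eq:coeff}
\sigma_a^2\kappa_{\vz}(t)+\sigma_b^2t\to G(t),\qquad\kappa_{\vde}(t)\to Q(t).
\end{equation}
We claim that the coefficients converge in $\ell^1$. Pass to a subsequence along which~\eqref{eq:coeff} holds almost surely at all rational $t$. The coefficients are non-negative and bounded. By dominated convergence, any coefficientwise limit point represents the limit function on $(-1,1)$, so it is unique. Its sum is the value of that function at $1$, by continuity. The sums of the coefficients converge to this value too, so Scheff\'e's lemma proves the claim.

Choose $\eps_m\to0$ that bounds the first $\ell^1$ distance with probability tending to one. The theorem follows from~\eqref{eq:series} and Lemma~\ref{lem:conc} with $F=\vz$.
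\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ntkwide}]
With $\mQ^*=Q(\mX^\top\mX)\succeq0$, we have
\begin{equation}\label{eq:Kdiff}
\widehat{\mK}-\mK^*=(\widehat{\mG}-\mG^*)\odot(\one\one^\top+\mQ^*)+\widehat{\mG}\odot(\widehat{\mQ}-\mQ^*).
\end{equation}
By Theorem~\ref{thm:ckwide}, $\|\widehat{\mG}-\mG^*\|_*\to0$, and so $\max_i\widehat{\mG}_{ii}\to1$.

(i) By Schur's inequality it suffices to show that $\|\widehat{\mQ}-\mQ^*\|_1/n\to0$. The convergence of coefficients gives $\|\E_{\mB}\widehat{\mQ}-\mQ^*\|_*\to0$. Lemma~\ref{lem:conc} gives $\|\widehat{\mQ}^\eps-\E_{\mB}\widehat{\mQ}^\eps\|_*\to0$ for the pair $(\chi_\eps,\psi_\eps)$. By~\eqref{eq:gram} and~\eqref{eq:smooth},
\begin{equation}\label{eq:Qeps}
\lim_{\eps\to0}\limsup_{m\to\infty}\frac1n\E\|\widehat{\mQ}-\widehat{\mQ}^\eps\|_1=0 .
\end{equation}
The triangle and Jensen inequalities complete the proof.

(ii) Given $(\mW,\vg)$, the vector $\vp=\sigma_a(\mI-\mW^\top\diag\phi'(\vh))^{-1}\va$ is a bounded linear image of the Gaussian vector $\va$. So the event $\gE\cap\{\|\vp\|_\infty>T\}$ has probability at most $m^{-2}$ for $T=C\sqrt{\log m}$. Take an admissible pair $(\phi',\psi)$ with $\psi(p)=p$ on $[-T,T]$ and $|\psi|\le T+1$. By uniqueness, its solution equals the true one when $\|\vp\|_\infty\le T$. It therefore yields the same $\widehat{\mQ}$ with probability tending to one, and it satisfies~\eqref{eq:coeff}. It is also $CT$-Lipschitz. Lemma~\ref{lem:conc} and the convergence of coefficients give $\|\widehat{\mQ}-\mQ^*\|_*\to0$.

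If $\mM_1,\mM_2$ are symmetric with $\|\mM_i\|_*\le1$, the Schur product theorem gives
\[
0\preceq(\mN+\mM_1)\odot(\mN\mp\mM_2)+(\mN-\mM_1)\odot(\mN\pm\mM_2)=2\mN\odot\mN\mp2\mM_1\odot\mM_2 .
\]
Since $\mN\odot\mN\preceq3\mN$, we get $\|\mM_1\odot\mM_2\|_*\le3\|\mM_1\|_*\|\mM_2\|_*$. Apply this to~\eqref{eq:Kdiff}, noting that $\|\mG^*\|_*$ and $\|\mQ^*\|_*$ are bounded by~\eqref{eq:series}.
\end{proof}

\section{Linear Equivalence of the Forward and Backward Passes}\label{app:lin}
Fix a regular pair; constants may now depend on it. Let $\Phi(h,p)=(\phi(h),\chi(h)\psi(p))$ and $v\sim\gN(0,\diag(1-q,\Pi(1)-\Pi(0)))$. For $\omega\in\R^2$, define the bounded continuous functions
\[
J(\omega)=\E\nabla\Phi(\omega+v),\qquad S(\omega)=\Cov\big(\Phi(\omega+v)-J(\omega)v\big).
\]
Let $\mJ$ and $\mS$ be the $2m\times2m$ matrices, each made of four diagonal blocks, that act on row $k$ by $J(\omega_k)$ and $S(\omega_k)$. Put $\vy=(\vz,\vde)$ and
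\[
\vr(\vg)=\vy-\E_{\vg}\vy-\mJ(\vu-\vom).
\]
This residual is centered and $C$-Lipschitz in $\vg$. By~\eqref{eq:general}, $\vu-\vom=\mathbb W(\vy-\E_{\vg}\vy)+\sigma_b(\vg,\bm0)$, where $\mathbb W=\diag(\mW,\mW^\top)$. This gives the exact identity
\begin{equation}\label{eq:exact}
\vy-\E_{\vg}\vy=(\mI-\mJ\mathbb W)^{-1}\big(\sigma_b\mJ(\vg,\bm0)+\vr(\vg)\big).
\end{equation}
The inverse is bounded by Lemma~\ref{lem:stab}, because $J$ is lower triangular with diagonal entries in $\gI$. The next lemma says that the residual is, on the scale that matters for the spectrum, uncorrelated with the input and across neurons.
\begin{lem}\label{lem:lin}
We have $\E_{\vg}\nabla\vr\approx\bm0$ and $\Cov_{\vg}(\vr)\approx\mS$.
\end{lem}

The proof uses the \emph{pairing formula}, which expresses the asymptotic freeness of a Gaussian matrix from independent diagonal matrices~\cite{MS}. Consider a fixed product of letters $\mW,\mW^\top$ and bounded diagonal matrices. Suppose that the tuples of diagonal entries are i.i.d.\ and independent of $\mW$. Place the factors on a circle. Then $\tau$ of the product converges in probability to a sum over the non-crossing pairings of the letters in which each chord joins a $\mW$ to a $\mW^\top$. Each chord contributes a factor $\sigma_a^2$. Each face cut out by the chords contributes the expectation of the product of the diagonal entries on its boundary. By Lemma~\ref{lem:dec}, the formula also holds when the diagonals are bounded, almost everywhere continuous functions of the rows of $(\vom,\vu^1,\dots,\vu^N)$.

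\begin{proof}
\emph{Expansion into words.} Let $\mD_1,\mD_2,\mD_3$ be diagonal with entries $\phi'(h_k)$, $\chi(h_k)\psi'(p_k)$ and $\chi'(h_k)\psi(p_k)$. As $\vg\mapsto\vh$ is bi-Lipschitz, for almost every $\vg$ we have
\[
\nabla\vh=\sigma_b(\mI-\mW\mD_1)^{-1},\qquad\nabla\vp=(\mI-\mW^\top\mD_2)^{-1}\mW^\top\mD_3\nabla\vh .
\]
For each half $\vr_i$ of $\vr$, $i=1,2$, we have $\nabla\vr_i=\mU_{i1}\nabla\vh+\mU_{i2}\nabla\vp$, where $\mU_{ij}$ is diagonal with entries $\partial_j\Phi_i(u_k)-J_{ij}(\omega_k)$.

Replacing $(\mI-\mW\mD_1)^{-1}$ by $\sum_{k<l}(\mW\mD_1)^k$ leaves the remainder $(\mI-\mW\mD_1)^{-1}(\mW\mD_1)^l$. By Lemma~\ref{lem:stab} and the pairing formula, its Frobenius norm is at most $(C(\sigma_aL)^l+o(1))\sqrt m$. The same holds for the other inverse. In a product, we truncate the inverses one after another, each at an order that is large compared with the earlier ones. Up to an error that is an arbitrarily small multiple of $\sqrt m$, we may thus replace each $\nabla\vr_i$ by a finite linear combination of \emph{words}
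\[
\mU(\mW\mD_1)^k\qquad\text{and}\qquad\mU(\mW^\top\mD_2)^{k'}\mW^\top\mD_3(\mW\mD_1)^k,\qquad k,k'\ge0,
\]
whose \emph{head} $\mU$ is one of the $\mU_{ij}$. Two kinds of pairings have weight zero.
\begin{enumerate}
\item[(a)] \emph{A chord has both ends in one word.} An innermost such chord joins neighbouring opposite letters, so it encloses only $\mD_3$. That face has weight $\E\chi'(h)\,\E\psi(p)=0$.
\item[(b)] \emph{A face contains a head built from the input $\vg^\alpha$, and all its other diagonals are built from inputs independent of $\vg^\alpha$.} By Lemma~\ref{lem:dec}, in a Gaussian row $u^\alpha-\omega$ has the law of $v$. It is independent of $\omega$ and of all $u^\beta$ with $t_{\alpha\beta}=0$. So the head has conditional mean zero, by the definition of $J$.
\end{enumerate}

\emph{The mean Jacobian.} Let $\mT$ be a word and $\mT'$ the same word for an independent input. Then $\|\E_{\vg}\mT\|_F^2/m=\E_{\vg,\vg'}\tau(\mT\mT'^\top)$. If (a) does not apply, all chords join the two words, and the two heads are alone in one face. Then (b) applies. So $\tau(\mT\mT'^\top)\to0$, and bounded convergence gives $\E_{\vg}\mT\approx\bm0$. Hence $\E_{\vg}\nabla\vr\approx\bm0$.

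\emph{The covariance off the diagonal.} The Gaussian covariance identity reads
\[
\Cov_{\vg}(\vr_i,\vr_j)=\int_0^1\E_{\vg,\vg_t}\big[\nabla\vr_i(\vg)\nabla\vr_j(\vg_t)^\top\big]\,dt .
\]
Fix $t$. Let $\mT=\mT_1\mT_2^\top$, where $\mT_1$ and $\mT_2$ are words for $\vg$ and $\vg_t$, with heads $\mU_1$ and $\mU_2$. Let $\mT'$ be built in the same way from an independent copy of $(\vg,\vg_t)$. Consider a pairing of nonzero weight for $\tau(\mT\mT'^\top)$. By (a), every chord inside $\mT$ joins $\mT_1$ to $\mT_2^\top$. Since chords do not cross, the letters of $\mT$ that are paired with $\mT'$ form an initial segment of $\mT_1$ and an initial segment of $\mT_2$. Suppose that the segment of $\mT_1$ is not empty. The chord at its first letter separates $\mU_1$ from all other diagonals of $\mT$, so (b) applies. The same holds for $\mT_2$. Hence no chord joins $\mT$ to $\mT'$.

Inside $\mT$, only the fully nested pairing of $\mT_1$ with $\mT_2^\top$ is left. Let $w$ be its weight without the outer face. Put $w=0$ if this pairing does not exist, and $w=1$ if $\mT$ has no letters. Let $\mL=w\mU_1\mU_2$, and let $\mL'$ be its copy. We have shown that $\tau(\mT\mT'^\top)$ and $\tau(\mL\mL')$ have the same limit. By (a), so do $\tau(\mT\mL')$ and $\tau(\mL\mT'^\top)$. Taking expectations over the inputs only, we obtain
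\[
\frac1m\|\E(\mT-\mL)\|_F^2=\E\,\tau\big((\mT-\mL)(\mT'-\mL')^\top\big)\to0 .
\]
The matrix $\E\mL$ is diagonal. Summing over words and using bounded convergence in $t$, we conclude that the off-diagonal part of $\Cov_{\vg}(\vr_i,\vr_j)$ is $\approx\bm0$.

\emph{The diagonal.} Let $f(\omega,u)$ be bounded and continuous, and $\bar f(\omega)=\E f(\omega,\omega+v)$. With two independent inputs, Lemma~\ref{lem:dec} gives
\[
\frac1m\sum_k\big(\E_{\vg}f(\omega_k,u_k)-\bar f(\omega_k)\big)^2
=\E_{\vg^1,\vg^2}\frac1m\sum_k\prod_{\alpha=1}^2\big(f(\omega_k,u_k^\alpha)-\bar f(\omega_k)\big)\to0 .
\]
By truncation, $\frac1m\sum_k|\E_{\vg}f(\omega_k,u_k)-\bar f(\omega_k)|\to0$ also for continuous $f$ of quadratic growth. Apply this to the components of $\Phi(u)-\E\Phi(\omega+v)-J(\omega)(u-\omega)$ and to their products. For any $\eps>0$, the covariance of row $k$ of $\vr$ is then within $\eps$ of $S(\omega_k)$ for all but $o(m)$ indices $k$. Both matrices are uniformly bounded, the first by the Poincar\'e inequality. Hence $\Cov_{\vg}(\vr)\approx\mS$.
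\end{proof}

\section{Proof of Theorems~\ref{thm:ck} and~\ref{thm:ntk}}
In this section $m\asymp n\asymp d$. Lemma~\ref{lem:lin} concerns a standard Gaussian input, whereas the inputs $\mB\vx_i$ share the matrix $\mB$. The next lemma bridges this gap.
\begin{lem}\label{lem:univ}
Let $F:\R^m\to\R^N$, $N\le2m$, be deterministic and $C$-Lipschitz. Suppose that $\E F(\vg)=\bm0$, $\E\nabla F\approx\bm0$ and $\Cov F\approx\mS$, where $\mS\succeq0$ and $\|\mS\|\le C$. Let $\mXi$ have $n$ i.i.d.\ $\gN(\bm0,\mS)$ columns, independent of $(\mB,\mX)$. Let $\mH$ be a function of $\mB$ with $\Theta(m)$ rows, and $\|\mH\|\le C$ with probability tending to one. Then the ESDs of $\mY^\top\mY/m$ for
\[
\mY=\mH\begin{bmatrix}F(\mB\mX)\\ \sqrt d\,\mX\end{bmatrix}\qquad\text{and for}\qquad\mY=\mH\begin{bmatrix}\mXi\\ \sqrt d\,\mX\end{bmatrix}
\]
have L\'evy distance tending to zero.
\end{lem}
\begin{proof}
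Let $\mM=\E\nabla F=\E F(\vg)\vg^\top$. Since $\mM\mB\mX/\sqrt m\approx\bm0$ and $\mM\mM^\top\approx\bm0$, we may subtract $\mM\vg$ from $F$ and assume that $\mM=\bm0$. Then $|\kappa_F(t)|\le Ct^2$, as $\kappa_F(1)\le C$ by the Poincar\'e inequality.

Let $t=\vx^\top\vx'$ for independent uniform $\vx,\vx'$, so that $\E|t|^k=O(m^{-k/2})$. Then
\[
\E_{\mB}\|\E_{\vx}F(\mB\vx)\|^2=m\,\E\kappa_F(t)=O(1),\qquad
\E_{\mB}\|\sqrt d\,\E_{\vx}F(\mB\vx)\vx^\top\|_F^2=md\,\E[t\kappa_F(t)]=O(\sqrt m).
\]
Next, $\Gamma(s)=\E\langle F(\vg),F(\vg_s)\rangle^2=m\kappa_{F\otimes F}(s)$ has non-negative coefficients. The Poincar\'e inequality bounds the variance of the inner product by $Cm$, so $\Gamma(s)\le Cm^2s^4+Cm$. Put $s_0=m^{-1/4}$. For $|s|\le s_0$ we have $\Gamma(s)-\Gamma(0)\le\Gamma(s_0)|s|/s_0\le Cm^{5/4}|s|$. For $|s|>s_0$ we have $\Gamma(s)\le Cm^2s^4$. Therefore
\[
\E_{\mB}\big\|\E_{\vx}F(\mB\vx)F(\mB\vx)^\top-\Cov F\big\|_F^2=\E\Gamma(t)-\Gamma(0)=O(m^{3/4}).
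\]
So, given $\mB$, both matrices $\mY$ have i.i.d.\ columns, and the two column covariances are $\approx$.

Center the columns, which changes $\mY$ by rank at most one. When $\|\mB\|\le C\sqrt d$, each column $\vy$ is a $C$-Lipschitz function of $\sqrt d\,\vx$ and of an independent standard Gaussian vector. By the Poincar\'e inequality its covariance is bounded, and $\Var(\vy^\top\mT\vy)=O(m)$ for deterministic $\mT$ of bounded norm. We now use~\cite[Theorem~1.1]{BZ}. It assumes $n$ independent columns with a common bounded covariance whose ESD converges, a dimension ratio with a limit in $(0,\infty)$, and variance $o(n^2)$ for all such quadratic forms. It concludes that the ESD of the sample covariance converges to a law that depends only on these two limits. Pass to a subsequence along which the estimates in $\mB$ hold almost surely. For almost every outcome, apply the theorem along any further subsequence on which the two limits exist. This proves the lemma.
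\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ck} and~\ref{thm:ntk}]
In Steps 1--3 we fix a regular pair. We define $\widehat{\mK}$ from it by~\eqref{eq:kernels}, and let $Q$ stand for $\Pi/\sigma_a^2-1$, so that~\eqref{eq:coeff} holds.

\emph{Step 1: removing the Hadamard product.} Subtract $\E_{\vg}\vz$ and $\E_{\vg}\vde$ from the columns of $\mZ$ and $\mDe$, and let $\widetilde{\mG},\widetilde{\mQ}$ be the resulting versions of $\widehat{\mG},\widehat{\mQ}$. By~\eqref{eq:split}, $\widehat{\mG}=\mG_0+\widetilde{\mG}$ and $\widehat{\mQ}=\mQ_0+\widetilde{\mQ}$, where $\mG_0,\mQ_0$ have rank at most two. Each coordinate of $\ve$ in~\eqref{eq:split} is a centered $C/\sqrt m$-Lipschitz function of some $\mB\vx_i$, so $\|\ve\|_\infty\to0$. Thus the entries of $\mG_0$ and $\mQ_0$ tend uniformly to $q$ and $Q(0)$.

Given $(\mW,\va,\mX)$, each entry of $\widetilde{\mG}$ and $\widetilde{\mQ}$ is within $C/\sqrt m$ of its mean in $L^4$, by the Gaussian Poincar\'e inequality in $L^4$. Off the diagonal the means are $O(|\vx_i^\top\vx_j|)$. On the diagonal they do not depend on $i$, and tend to $1-q$ and $Q(1)-Q(0)$. So both matrices have Frobenius norm $O(\sqrt m)$ in $L^2$, and the off-diagonal part of $\widetilde{\mG}\odot\widetilde{\mQ}$ has Frobenius norm $O(1)$ in $L^2$. Therefore
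\begin{equation}\label{eq:red}
\widehat{\mK}-\mG_0\odot(\one\one^\top+\mQ_0)\approx(1+Q(0))\,\widetilde{\mG}+q\,\widetilde{\mQ}+(1-q)(Q(1)-Q(0))\,\mI_n,
\end{equation}
and the subtracted matrix has rank at most six.

\emph{Step 2: replacing the residual by noise.} By~\eqref{eq:exact}, both $\widetilde{\mG}$ and $(1+Q(0))\widetilde{\mG}+q\widetilde{\mQ}$ have the first form in Lemma~\ref{lem:univ}, with $F=\vr$. By Lemma~\ref{lem:lin}, its hypotheses hold given $(\mW,\va)$, almost surely along subsequences. Up to a vanishing L\'evy distance, we may thus replace the centered features by
\begin{equation}\label{eq:model}
(\mI-\mJ\mathbb W)^{-1}\Big(\sigma_b\mJ\begin{bmatrix}\mB\mX\\ \bm0\end{bmatrix}+\mS^{1/2}\mXi_0\Big),
\end{equation}
where $\mXi_0$ is an independent standard Gaussian $2m\times n$ matrix.

\emph{Step 3: decoupling.} Take $(\mW',\vom')$ from Lemma~\ref{lem:dec}, independently of $(\mB,\mX,\mXi_0)$. The functions $J$ and $S^{1/2}$ are bounded and continuous. By the resolvent identity, replacing $(\mW,\vom)$ by $(\mW',\vom')$ changes~\eqref{eq:model} by $o(m)$ in Frobenius norm. By~\eqref{eq:gram}, we may therefore take the $\omega_k$ in~\eqref{eq:model} to be i.i.d.\ $\gN(0,\diag(q,\Pi(0)))$ and independent of $\mW$.

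The ESDs now have deterministic limits. Indeed, $\mX$ is within $o(1)$ in norm of a Gaussian matrix. If $\|\mM\|,\|\mM^{-1}\|\le C$, then $\mM^{-1}=(\mM^\top\mM)^{-1}\mM^\top$ is uniformly approximated by polynomials in $\mM$ and $\mM^\top$. So the kernels are approximated in norm by polynomials in independent normalized Gaussian matrices and bounded diagonal matrices with i.i.d.\ entries. The moments of these converge by asymptotic freeness.

For every pair, $J_{11}=D$ and $S_{11}=\nu^2$. So the upper half of~\eqref{eq:model} is $\overline{\mZ}$, and Theorem~\ref{thm:ck} is proved.

\emph{Step 4: removing the smoothing.} For the pair $(\chi_\eps,\psi_\eps)$, we have shown that $\widehat{\mK}^\eps$ and its model $\overline{\mK}^\eps$, built from~\eqref{eq:red} and~\eqref{eq:model}, have a common limiting ESD $\mu^\eps$. Since $\max_i\widehat{\mG}_{ii}\le C$ with probability tending to one, \eqref{eq:Qeps} and Schur's inequality show that $\|\widehat{\mK}-\widehat{\mK}^\eps\|_1/n$ vanishes as $m\to\infty$ and then $\eps\to0$.

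Couple the models by using the same $\mW,\mB,\mX,\mXi_0,\theta_k$, and $\eta_k^\eps=\Pi_\eps(0)^{1/2}\zeta_k$ with standard Gaussian $\zeta_k$. Integration by parts gives
\[
J^\eps_{21}=\frac{\E[v_1\chi_\eps(\theta+v_1)]}{1-q}\,\E\psi_\eps(\eta^\eps+v_2^\eps),\qquad
J^\eps_{22}=\E\chi_\eps(\theta+v_1)\,\E\psi_\eps'(\eta^\eps+v_2^\eps).
\]
By~\eqref{eq:smooth}, these tend pointwise to $\eta D'(\theta)$ and $D(\theta)$, and $S^\eps$ tends to the matrix $S$ of Theorem~\ref{thm:ntk}. The entries of $J^\eps$ and $(S^\eps)^{1/2}$ are at most $C(1+|\zeta|)$ in absolute value, uniformly in $\eps$, so they converge in every $L^k$. With the limiting $J$ and $S$, the two halves of~\eqref{eq:model} are $\overline{\mZ}$ and $\overline{\mDe}$.

Divided by $\sqrt m$, each half is a finite sum of products of these diagonal matrices, the inverses $(\mI-\mD\mW)^{-1}$ and $(\mI-\mJ_{22}^\eps\mW^\top)^{-1}$, and bounded matrices that do not depend on $\eps$. The inverses are bounded uniformly in $\eps$. The resolvent identity, H\"older's inequality for Schatten norms and~\eqref{eq:gram} now show that $\|\overline{\mK}-\overline{\mK}^\eps\|_1/n$ vanishes in the same double limit. Hence $(\mu^\eps)$ is Cauchy in the L\'evy metric, and its limit $\mu_K$ is the limiting ESD of both $\widehat{\mK}$ and $\overline{\mK}$.
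\end{proof}

\section{Proof of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Under Assumption~\ref{as:data}, $\|\mX\|\le C$ with probability tending to one. So the case $\gamma=0$ follows from Theorems~\ref{thm:ckwide} and~\ref{thm:ntkwide}(i). If $\kappa$ has summable coefficients, then $\kappa(t)-\kappa(0)-\kappa'(0)t=O(t^2)$, and
\[
\kappa(\mX^\top\mX)\approx\kappa(0)\one\one^\top+\kappa'(0)\mX^\top\mX+(\kappa(1)-\kappa(0)-\kappa'(0))\mI_n .
\]
By the Marchenko--Pastur law, the limiting ESD has mean $\kappa(1)-\kappa(0)$ and variance $\kappa'(0)^2/c$. This applies to $G$ and $K$. As $\phi$ is non-constant, $V>0$. It remains to prove the formulas for $\gamma>0$.

Up to a multiple of $\mI_n$, both $\overline{\mG}$ and $\overline{\mK}$ have the form $\mY^\top\mY/m+b\mX^\top\mX$. Given $(\mW,\vom,\mX)$, column $i$ of $\mY$ is $\mM\mB\vx_i$ plus independent Gaussian noise, and has a covariance $\mSi$. Neither $\mM$ nor $\mSi$ depends on $i$ or $\mX$. With $t=\vx_i^\top\vx_j$, an off-diagonal entry has conditional second moment
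\[
t^2\big(b+\tau(\mM\mM^\top)\big)^2+\frac1m\Big(\tau(\mSi^2)+t^2\tau\big((\mM\mM^\top)^2\big)\Big).
\]
The diagonal entries have a common conditional mean and variance $2\tau(\mSi^2)/m$. By H\"older's inequality, all moments of the ESD have bounded expectations on $\gE$, so we may pass to the limit. Since $\E t^2=1/d$, the limiting ESD has variance
\begin{equation}\label{eq:var}
\lim\Big[\frac1c\big(b+\tau(\mM\mM^\top)\big)^2+\gamma\,\tau(\mSi^2)\Big].
\end{equation}
We evaluate the traces by the pairing formula. The inverses are expanded as in Appendix~\ref{app:lin}, after a symmetric truncation of $\mP$.

\emph{The first term.} The Hermite expansion of $\phi'$ and~\eqref{eq:GK} give
\[
\rho=\sigma_a^2\E[D(\theta)^2],\qquad G'(0)=\frac{\sigma_b^2}{1-\rho},\qquad\dot G'(0)=\sigma_a^2\E[D'(\theta)^2]\,G'(0).
\]
The coefficient of $\mB\mX$ in $\overline{\mZ}$ is $\mM_z=\sigma_b(\mI-\mD\mW)^{-1}\mD$, and
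\[
\sigma_b^2+\sigma_a^2\tau(\mM_z\mM_z^\top)\to\sigma_b^2\sum_{k\ge0}\rho^k=G'(0).
\]
Its coefficient in $\overline{\mDe}$ is $\mM_\delta=\sigma_b(\mI-\mD\mW^\top)^{-1}\mP(\mI-\mW\mD)^{-1}$. The entries of $\mP$ are centered, so a chord that encloses only $\mP$ has weight zero. This leaves
\[
\tau(\mM_\delta\mM_\delta^\top)\to\frac{\sigma_b^2\,\E[\eta^2]\,\E[D'(\theta)^2]}{(1-\rho)^2}=\frac{\dot G'(0)}{(1-\rho)^2}=Q'(0).
\]
So $b+\tau(\mM\mM^\top)$ tends to $G'(0)$ for the CK, and to $(1+Q(0))G'(0)+qQ'(0)=K'(0)$ for the NTK.

\emph{The second term.} A column of $\overline{\mZ}$ has covariance $\mSi_z=(\mI-\mD\mW)^{-1}\mL(\mI-\mW^\top\mD)^{-1}$, where $\mL$ is diagonal with entries $\lambda=\sigma_b^2D^2+\nu^2$. From~\eqref{eq:GK} we have $\sigma_a^2\E V=\sigma_a^2-q$. Hence $\lambda=V-\sigma_a^2(\E V)D^2$ and $\E\lambda=(1-\rho)\E V$.

A pairing for $\tau(\mSi_z^2)$ consists of four nests of chords around a central face. Two nests surround the junctions $\mW^\top\mD\,\mD\mW$, and each contributes $\sum_{k\ge0}\rho^k$ after summing over its depth. The other two surround the copies of $\mL$. After summing over its depth, each of these puts into the central face the factor
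\[
\lambda+\sum_{k\ge1}\sigma_a^2(\E\lambda)\rho^{k-1}D^2=V .
\]
Therefore $\tau(\mSi_z^2)\to\E[V^2]/(1-\rho)^2$. For the CK, $\mSi=\sigma_a^2\mSi_z$. For the NTK, $\mSi$ has the principal block $(1+Q(0))\sigma_a^2\mSi_z$, and $1+Q(0)=1/(1-\rho)$. Substituting in~\eqref{eq:var} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(i) Replace $(t^2-1)/\sqrt2$ by an even Lipschitz function $f$ with $\E f(\xi)=0$ and $\E f(\xi)^2=1$. Condition on $\mW$ and the $\theta_k$. The map $F(\vg)=(\nu(\theta_k)f(g_k))_k$ satisfies $\E\nabla F=\bm0$ and $\Cov F=\diag(\nu(\theta_k)^2)$. By Lemma~\ref{lem:univ}, the modified Explicit-CK has the limiting ESD of $\overline{\mG}$, which is $\mu_G$. Let $f$ tend to $(t^2-1)/\sqrt2$ in $L^2(\gN(0,1))$ and use~\eqref{eq:gram}.

(ii) Write $\sigma(t)=b_0+b_1t+f(t)$, with $f$ orthogonal to $1$ and $t$. The constant $b_0$ changes the kernel by bounded rank. As in (i), Lipschitz approximation and Lemma~\ref{lem:univ} allow us to replace $f(\mB\mX)$ by independent Gaussian noise of variance $\E f(\xi)^2$. By~\eqref{eq:var}, the limiting ESD at width $m$ has variance
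\[
\frac1c(\sigma_a^2b_1^2+\sigma_b^2)^2+\gamma\sigma_a^4\big(\Var\sigma(\xi)\big)^2 .
\]
At infinite width, it has mean $\sigma_a^2\Var\sigma(\xi)+\sigma_b^2$ and variance $(\sigma_a^2b_1^2+\sigma_b^2)^2/c$. For $\mG^*$ these two numbers are $1-q=\sigma_a^2\E V+\sigma_b^2$ and $G'(0)^2/c$. If they agree, the variance at width $m$ is $G'(0)^2/c+\gamma\sigma_a^4(\E V)^2$. Since $\rho>0$, this is strictly less than $\Var\mu_G$ by Corollary~\ref{cor:sharp}.
\end{proof}

\end{document}
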